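# Locally Minimax Rank-1 Factorization at Every Disturbance Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a rank-one matrix from an arbitrary set of adversarially perturbed entries. For positive matrices, Hendrickx, Olshevsky and Saligrama gave a near-linear time estimator that is minimax as the perturbation tends to zero. Its error bound grows exponentially outside that regime. We first give an estimator, based on matrix scaling, that uses no side information and has an a posteriori linear error bound for all perturbations. Our main result concerns a second estimator, which is given a bound on the norm of the perturbation. For every real rank-one matrix, every connected mask and every perturbation level, its error is within a universal constant of the minimax error of an oracle that already knows each entry up to a factor of two. The guarantee has no exponential or logarithmic factor, and requires neither positivity nor bounds on the entries. The estimator runs in near-linear time and attains the exact minimax constant for small perturbations.

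## 1 Introduction

Let $A^0=xy^T\in\mathbb R^{m\times n}$, and suppose that perturbed entries $A^R_{ij}=A^0_{ij}+\Delta_{ij}$ are revealed on a set $\Omega$. Neither $\Omega$ nor $\Delta$ is random. For positive matrices, Hendrickx, Olshevsky and Saligrama [1, Theorem 1] proved that weighted log least squares satisfies

$$\|\hat A-A^0\|_F\le c\,\kappa_R\,\|\Delta\|_F\,\exp\big(c\sqrt{R'}\,\|\Delta\|_F\big).\tag{1}$$

Here $\kappa_R$ is a spectral condition number, $R'$ is the largest resistance of a weighted graph describing $\Omega$, and $c=\max(1,\max_\Omega A^R_{ij}/A^0_{ij})$. They showed that (1) is optimal as $\Delta\to0$. They also showed that exponential errors do occur for every *consistent* estimator, meaning one that returns the exact rank-one completion of the data whenever there is one. They left open how to retain small-disturbance optimality without large factors in other regimes, and how to use an estimate of the disturbance size at low computational cost.

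We answer both questions. Given $\delta\ge\|\Delta\|_F$, our main algorithm achieves

$$\|\hat A-A^0\|_F\le C\,\Phi(A^0,\delta)\le 2C\,\kappa_R\,\delta$$

in near-linear time (Theorem 3). The constant $C$ is universal, and $\Phi$ is an explicit quantity that equals the local minimax error up to constants (Theorem 2). The entries of $A^0$ may have any signs and may vanish.

Some side information is necessary for such a result (Proposition 1), but a bound on the condition number can replace $\delta$ (Corollary 1). Without any side information, we remove $c$ from the small-disturbance guarantee and obtain a global bound involving the condition number of the output (Theorem 1).

### 1.1 Motivating Example: A Well-Observed Block with a Tail

Let $A^0$ be the $n\times n$ all-ones matrix. Reveal its leading $(n-r)\times(n-r)$ block, together with the entries $(i,i)$ and $(i,i-1)$ for $i>n-r$. Add $r^{-1/2}$ to each of these $r$ subdiagonal entries, so that $\|\Delta\|_F=1$. This attaches the path example of [1, Theorem 3] to a complete block.

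The data have an exact rank-one completion, whose $(n,1)$ entry is $(1+r^{-1/2})^r\ge2^{\sqrt r}$. Every consistent estimator returns it. On the other hand, definition (2) below gives $\Phi(A^0,1)^2\le1+2nr$. For $r=\lfloor\sqrt n\rfloor$, the relative error of log least squares therefore grows faster than any power of $n$, whereas that of our main algorithm is $O(n^{-1/4})$.

## 2 Related Work

The closest work is [1]. Besides (1), it gives a Markov chain algorithm for matrices whose entries lie in a known interval $[\underline\alpha,\bar\alpha]\subset(0,\infty)$. We compare with that result after Corollary 1.

Cosse and Demanet [2] proved stability of a semidefinite relaxation for rank-one completion. Cifuentes and Li [3] and Zhang, Dumitriu and Nie [4] obtained linear perturbation bounds for rank-one tensors with nonzero observed entries. To our knowledge, the constants in these bounds are not matched by instance-wise lower bounds. Entrywise estimation from arbitrary masks under random noise is studied in [5, 6], and weighted error norms in [7]. When all magnitudes are known, the problem becomes synchronization, for which spectral gap bounds are available [8]. Least-squares rank-one fitting with missing entries is NP-hard [9], so it does not provide an efficient route to our result.

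We borrow several techniques.

- Fitting a product form to the margins of an incomplete table is the classical quasi-independence method [10]. The extra row and column that we add to it are a device from partial optimal transport [11].
- Testing an equation against truncations of its solution goes back to Stampacchia [12]. Splitting a function at its median comes from the proof of Cheeger's inequality.
- Our trimming step is inspired by filtering in robust statistics [13]. Its analysis uses two classical tools for elliptic equations, monotone iteration and the ground state identity.
- Our sign step adapts the matrix multiplicative weights method [14], in the heat kernel form of Orecchia, Sachdeva and Vishnoi [15], with the truncated Gaussian rounding of [16].
- Measuring difficulty by a modulus of continuity follows Donoho and Liu [17], and Corollary 1 uses Lepski's selection rule [18].

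## 3 Problem Statement

Let $A^0=xy^T\ne0$ be real. We observe $A^R_{ij}=A^0_{ij}+\Delta_{ij}$ for $(i,j)\in\Omega\subset I_x\times I_y$, where $I_x$ indexes the rows and $I_y$ the columns. Put $V=I_x\sqcup I_y$ and $N=m+n$. Let $G$ be the bipartite graph on $V$ with edge set $\Omega$, and let $L$ be its Laplacian.

**Assumption 1.** *$G$ is connected.*

For a positive semidefinite matrix $M$, write $\|g\|_M^2=g^TMg$. For a nonnegative vector $w$, write $\|g\|_w^2=\sum_v w_vg_v^2$ and $w(g)=\sum_v w_vg_v$, and write $w(S)$ for the mass of a set $S$. Products of vectors are entrywise, and $\operatorname{osc}g=\max g-\min g$. The letter $C$ denotes universal constants that may change from line to line.

A matrix $A$ defines two Laplacians on $V$:

$$\|g\|_{L_A}^2=\sum_{(i,j)\in\Omega}A_{ij}^2(g_i-g_j)^2,\qquad \|g\|_{K_A}^2=\sum_{i\in I_x,\,j\in I_y}A_{ij}^2(g_i-g_j)^2 .$$

The condition number $\kappa(A)$ is the least $k\le\infty$ such that $\|g\|_{K_A}\le k\|g\|_{L_A}$ for all $g$. If $A$ has no zero entry, then $\kappa(A)^2=\lambda_{\max}(K_AL_A^\dagger)$. The number $\kappa_R$ in (1) is defined in the same way from $K_{A^0}$ and $L_{A^R}$.

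Let $R_{\max}\le\infty$ be the largest effective resistance between two nodes of $G$ for the conductances $(A^0_{ij})^2$. Thus $\operatorname{osc}g\le\sqrt{R_{\max}}\,\|g\|_{L_{A^0}}$.

**The local modulus.** Our bounds are expressed through

$$\Phi(A,\delta)=\max\big\{\|g\|_{K_A}:\ g\in[0,1]^V,\ \|g\|_{L_A}\le\delta\big\}.\tag{2}$$

For $g\in[0,1]^V$ we have $\|g\|_{L_{A^R}}\le\|g\|_{L_{A^0}}+\|\Delta\|_F$. Hence, whenever $\delta\ge\|\Delta\|_F$,

$$\Phi(A^0,\delta)\le\min\big\{\|A^0\|_F,\ \kappa(A^0)\delta,\ 2\kappa_R\delta\big\}.\tag{3}$$

Estimates are returned in factored form. Running times count operations on real numbers, including Gaussian draws.

## 4 A matrix scaling algorithm

### 4.1 Algorithm Description

In this section, as in [1, Section 4], $A^0$ is positive and nothing is known about $\Delta$. We choose a positive matrix $\tilde A=\tilde x\tilde y^T$ whose revealed rows and columns have the same Euclidean norms as those of the data:

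$$\sum_{j:(i,j)\in\Omega}\big(\tilde A_{ij}^2-(A^R_{ij})^2\big)=0\quad(i\in I_x),\qquad \sum_{i:(i,j)\in\Omega}\big(\tilde A_{ij}^2-(A^R_{ij})^2\big)=0\quad(j\in I_y).\tag{4}$$

This amounts to scaling the indicator matrix $\mathbf 1_\Omega$ to prescribed margins. A solution exists when no revealed entry is zero. It can be approximated in time $\tilde O(|\Omega|\log\chi)$, where $\chi\ge2$ bounds the ratios of the scaling factors (Facts D.1 and D.2).

### 4.2 Accuracy Results

**Theorem 1.** *Let $A^0$ be positive. Suppose that the absolute residuals in (4) sum to at most $\epsilon\ge0$, and put $D=\sqrt{\|\Delta\|_F^2+\epsilon}$.*

*(a) For every disturbance,*
$$\|\tilde A-A^0\|_F^2\le72\big(\Phi(A^0,D)^2+\Phi(\tilde A,D)^2\big)\le72\big(\kappa(A^0)^2+\kappa(\tilde A)^2\big)D^2 .$$

*(b) If $\theta=D\sqrt{R_{\max}}\le1/8$, then $\|\tilde A-A^0\|_F\le e^{34\theta}\kappa(A^0)D$.*

The absence of $c$ matters even for small disturbances. Take the fully revealed matrix with $x=y=(1,t)^T$ and the single perturbation $\Delta_{22}=t^{3/2}$. As $t\to0$, we have $\theta\to0$ while $c\to\infty$.

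## 5 Fundamental lower bounds

For a rank-one matrix $A$, let $\mathcal N(A)$ be the set of rank-one matrices each of whose entries lies between $A_{ij}/2$ and $2A_{ij}$. Define the local minimax error

$$\mathcal E(A,\delta)=\inf_{\hat A}\ \sup_{A'\in\mathcal N(A),\ \|\Delta\|_F\le\delta}\ \|\hat A(A'_\Omega+\Delta)-A'\|_F .$$

The estimators in this infimum have unlimited computing power and may depend on $A$ and $\delta$. In particular, they know every sign, and every magnitude up to a factor of two.

**Theorem 2.** *For every rank-one matrix $A$ and every $\delta>0$,*
$$\tfrac14\Phi(A,\delta)\le\mathcal E(A,\delta)\le C\,\Phi(A,\delta).$$
*Every randomized estimator has error at least $\Phi(A,\delta)/4$ with probability at least $1/2$ on some admissible pair $(A',\Delta)$.*

The next statement is a direct consequence of the construction in [1, Theorem 3(b)]. It shows that the term $\kappa(\tilde A)$ cannot be dropped from Theorem 1, and that Section 6 needs some side information.

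**Proposition 1.** *There is a connected mask for which no function $\hat A$ of the data alone satisfies $\|\hat A-A^0\|_F\le F(A^0)\|\Delta\|_F$ for all positive $A^0$ and all $\Delta$, whatever the finite function $F$.*

## 6 A locally minimax algorithm

We are now given $\delta>0$ with $\|\Delta\|_F\le\delta$, and a failure probability $\beta\in(0,1/2)$.

### 6.1 Algorithm

The algorithm estimates the magnitudes, deletes the rows and columns whose magnitudes may have been inflated, and then recovers the signs. The universal constants $\gamma,\Gamma$ are fixed in Proposition C.1.

**Pre-processing.** Divide the data by $\delta$, and multiply the final output by $\delta$. We may thus assume $\delta=1$. For $(i,j)\in\Omega$, set
$$b_{ij}=\sqrt{(A^R_{ij})^2+1/|\Omega|},\qquad s_{ij}=\operatorname{sgn}A^R_{ij},$$
with $\operatorname{sgn}0=1$. If $\|b\|_F^2\le42$, return $0$. Otherwise put $\tau_0=1/(1+\|b\|_F)$.

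**Step 1: bordered scaling.** Scale the $(m+1)\times(n+1)$ matrix
$$\begin{pmatrix}\mathbf 1_\Omega&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}$$
so that its first $m$ row sums and first $n$ column sums are those of $(b_{ij}^2)$, and its last row and last column each sum to $21$. A total absolute error of $1$ in these margins is allowed.

Call the factors of the original rows and columns $\tilde x_i^2$ and $\tilde y_j^2$, with $\tilde x,\tilde y>0$. Put
$$\tilde A=\tilde x\tilde y^T,\qquad\tilde\mu_i=\tilde x_i^2/\|\tilde x\|^2,\qquad\tilde\nu_j=\tilde y_j^2/\|\tilde y\|^2 .$$
We regard $\tilde\mu$ and $\tilde\nu$ as probability vectors on $V$, supported on $I_x$ and $I_y$ respectively.

**Step 2: trimming.** For each $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge\tau_0$, let $Q=\tau^2L_b+\operatorname{diag}(\tilde\nu)$. Starting from $h^{(0)}=\mathbf 1$, perform $T=1+\log_2(1/\tau)$ steps of

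$$\big(\gamma Q+\operatorname{diag}(\tilde\mu h^{(t)})\big)\,h^{(t+1)}=\tilde\mu h^{(t)} .\tag{5}$$

Accept $\tau$ if $\|h^{(T)}\|_Q\le\Gamma\tau$. For the smallest accepted $\tau$, set $\hat x_i=\tilde x_i$ if $h^{(T)}_i<1/2$, and $\hat x_i=0$ otherwise.

Obtain $\hat y$ from $\tilde y$ in the same way, with $\tilde\mu$ and $\tilde\nu$ exchanged. Return $0$ if either search accepts no value, or if $\hat x$ or $\hat y$ is zero.

**Step 3: signs.** Define
$$\hat\pi=\tfrac12\Big(\frac{\hat x^2}{\|\hat x\|^2},\frac{\hat y^2}{\|\hat y\|^2}\Big),\qquad w=\frac{\hat\pi+\tau_0^2\mathbf 1/N}{1+\tau_0^2},\qquad\|z\|_H^2=\sum_{(i,j)\in\Omega}b_{ij}^2(z_i-s_{ij}z_j)^2 .$$
Let $W=\operatorname{diag}(w)$, $p=\log N$ and $M_0=pW^{-1/2}HW^{-1/2}$. For $t=0,\dots,\lfloor36p\rfloor$, write $X_t=e^{-M_t}/\operatorname{tr}e^{-M_t}$ and do the following.

1. Choose a set $S_t$ containing every $v$ with $(X_t)_{vv}\ge100w_v$ and no $v$ with $(X_t)_{vv}<20w_v$. Put $M_{t+1}=M_t+\operatorname{diag}(\mathbf 1_{S_t})$.
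2. For some $c_t\in[\frac12,2]$, draw $\lceil4000\log(2/\beta)\rceil$ independent vectors $\xi\sim\mathrm N(0,c_tX_t)$. Each gives a candidate $z$, obtained by clipping the entries of $W^{-1/2}\xi$ to $[-1,1]$.

Keep the candidate that maximizes $J(z)=\|z\|_w^2-\|z\|_H^2/22000$, and return
$$\hat A_{ij}=(\hat x_i\operatorname{sgn}z_i)(\hat y_j\operatorname{sgn}z_j).$$

The matrices $X_t$ are never formed. Appendix D gives the implementation.

### 6.2 Accuracy Results

**Theorem 3.** *There are universal constants $C_0,\theta_0>0$ such that the following holds for every real rank-one matrix $A^0$, every connected mask, every $\delta>0$ and every $\Delta$ with $\|\Delta\|_F\le\delta$. With probability at least $1-\beta$:*

*(a) The estimate satisfies*
$$\|\hat A-A^0\|_F\le C_0\,\Phi(A^0,\delta)\le C_0\min\big\{4\mathcal E(A^0,\delta),\ \kappa(A^0)\delta,\ 2\kappa_R\delta\big\}.$$

*(b) If $\theta=\delta\sqrt{R_{\max}}\le\theta_0$, then also*
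$$\|\hat A-A^0\|_F\le e^{21\theta}\kappa(A^0)\big(\|\Delta\|_F+13\theta\delta\big).$$

*(c) The running time is $|\Omega|\log^{O(1)}(\Lambda/\beta)$, where $\Lambda=N(2+\|A^0\|_F/\delta)$.*

Part (a) replaces both $c$ and the exponential in (1) by a universal constant. For a fixed positive matrix, part (b) gives $\kappa(A^0)\|\Delta\|_F+O(\delta^2)$ as $\delta\to0$. Since $\kappa_R\to\kappa(A^0)$ in this limit, the leading constant is the one shown to be optimal in [1, Theorem 2].

**Corollary 1.** *Suppose that $\|\Delta\|_F$ is unknown but a number $\bar\kappa\ge\kappa(A^0)$ is given. For any precision $\delta_0>0$, one can compute in time $|\Omega|\log^{O(1)}\big(N\bar\kappa(2+\|A^R\|_F/\delta_0)/\beta\big)$ an estimate that satisfies, with probability at least $1-\beta$,*
$$\|\hat A-A^0\|_F\le6C_0\,\bar\kappa\max(\|\Delta\|_F,\delta_0).$$
*If $0<\underline\alpha\le|A^0_{ij}|\le\bar\alpha$ and $\rho^2=\bar\alpha/\underline\alpha$, one may take $\bar\kappa=\rho^2\sqrt{N/\lambda_2(L)}$.*

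For positive matrices with known bounds, the coefficient of $\|\Delta\|_F$ in [1, Corollary 2] is $6\rho^7N^{5/2}\log(2\rho\sqrt N)/\lambda_2(L)$. Since $\lambda_2(L)\le N$, Corollary 1 improves this Frobenius bound by a factor of order at least $\rho^5N^{3/2}$.

## 7 Discussion and Conclusions

Once the disturbance level is known, the difficulty of rank-one completion is described by $\Phi(A^0,\delta)$. Prior knowledge of the signs, approximate knowledge of the magnitudes, and unlimited computation together improve on our guarantee by at most a constant factor.

That constant is large, and we have not optimized it or tested the algorithms numerically. The exact constant is obtained only when $\delta\sqrt{R_{\max}}$ is small. Without side information, Theorem 1(a) depends on the output, and we do not claim that it is smaller than (1) on every instance. The best global guarantee achievable efficiently in that setting remains open.

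## A Accuracy proofs for the matrix scaling algorithm

**Notation.** We treat plain and bordered scaling together. For positive vectors $\tilde x,\tilde y$, define $\tilde A,\tilde\mu,\tilde\nu$ as in Step 1. For $\sigma,\epsilon\ge0$, call the pair *$(\sigma,\epsilon)$-balanced* if

$$\sum_{i}\Big|\sigma\tilde\mu_i+\sum_{j:(i,j)\in\Omega}\big(\tilde A_{ij}^2-(A^R_{ij})^2\big)\Big|+\sum_{j}\Big|\sigma\tilde\nu_j+\sum_{i:(i,j)\in\Omega}\big(\tilde A_{ij}^2-(A^R_{ij})^2\big)\Big|\le\epsilon .$$

Write $d=\|\Delta\|_F$, and define the logarithmic error
$$f_i=\log(\tilde x_i/|x_i|)\quad(i\in I_x),\qquad f_j=\log(|y_j|/\tilde y_j)\quad(j\in I_y).$$
We allow $f_i=+\infty$ and $f_j=-\infty$. In all cases $|A^0_{ij}|=\tilde A_{ij}e^{-(f_i-f_j)}$. For $s\in\mathbb R$, let
$$g^{(s)}=\min\{1,(f-s)_+\},\qquad E_s^2=\sum_{(i,j)\in\Omega}\max(\tilde A_{ij},|A^0_{ij}|)^2\big(g^{(s)}_i-g^{(s)}_j\big)^2 .$$

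The first lemma controls every unit truncation of $f$, however large $f$ itself may be.

**Lemma A.1.** *Let the pair be $(\sigma,\epsilon)$-balanced. For every $g\in[0,\omega]^V$,*

$$\sum_{\Omega}\big(\tilde A_{ij}^2-(A^0_{ij})^2\big)(g_i-g_j)+\sigma\big(\tilde\mu(g)-\tilde\nu(g)\big)\le2d\|g\|_{L_{A^0}}+(d^2+\epsilon)\omega .\tag{6}$$

*For every $s$,*

$$\tfrac45E_s^2+\sigma\big(\tilde\mu(g^{(s)})-\tilde\nu(g^{(s)})\big)\le2dE_s+d^2+\epsilon .\tag{7}$$

*In particular, $E_s\le7\delta$ if $d\le\delta$, $\sigma\le21\delta^2$ and $\epsilon\le3\delta^2$.*

*Proof.* Multiply the residual of row $i$ by $g_i$ and that of column $j$ by $-g_j$. The sum of these products is at most $\epsilon\omega$. Substituting $(A^R_{ij})^2=(A^0_{ij})^2+2A^0_{ij}\Delta_{ij}+\Delta_{ij}^2$ and applying Cauchy–Schwarz gives (6).

Now put $u=f_i-f_j$ and $t=g^{(s)}_i-g^{(s)}_j$. Then $t$ is zero or has the sign of $u$, and $|t|\le\min(1,|u|)$. By concavity, $1-e^{-2|u|}\ge\frac45\min(1,|u|)$. Hence
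$$\big(\tilde A_{ij}^2-(A^0_{ij})^2\big)t=\max(\tilde A_{ij},|A^0_{ij}|)^2(1-e^{-2|u|})|t|\ge\tfrac45\max(\tilde A_{ij},|A^0_{ij}|)^2t^2 .$$
Together with $\|g^{(s)}\|_{L_{A^0}}\le E_s$, this gives (7). Under the last hypotheses, (7) implies $\frac45E_s^2\le2\delta E_s+25\delta^2$, so $E_s\le7\delta$. □

For a nonzero matrix $A=uv^T$, define the probability vector $\pi_A=\frac12(u^2/\|u\|^2,\,v^2/\|v\|^2)$ on $V$.

**Lemma A.2.** *For every $g$, we have $2\|A\|_F^2\operatorname{Var}_{\pi_A}(g)\le\|g\|_{K_A}^2$. Suppose moreover that $f$ is finite on the support of $\pi_A$, and that $\|g^{(t)}\|_{K_A}\le B$ for all $t$. If $s$ is a $\pi_A$-median of $f$, then*
$$\pi_A\big(\min\{1,(f-s)^2\}\big)\le2B^2/\|A\|_F^2 .$$

*Proof.* Write $\pi_A=(\mu+\nu)/2$, with $\mu$ supported on rows and $\nu$ on columns. The first claim follows by comparing
$$\|g\|_{K_A}^2/\|A\|_F^2=\operatorname{Var}_\mu g+\operatorname{Var}_\nu g+(\mu(g)-\nu(g))^2$$
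with
$$2\operatorname{Var}_{\pi_A}g=\operatorname{Var}_\mu g+\operatorname{Var}_\nu g+\tfrac12(\mu(g)-\nu(g))^2 .$$

If $g$ vanishes on a set of mass at least $1/2$, Cauchy–Schwarz gives $\pi_A(g)^2\le\pi_A(g^2)/2$, so $\pi_A(g^2)\le2\operatorname{Var}_{\pi_A}g$. Apply this to $g^{(s)}$ and $1-g^{(s-1)}$, whose squares sum to $\min\{1,(f-s)^2\}$. □

**Proposition A.1.** *Suppose that the pair is $(\sigma,\epsilon)$-balanced, with $d\le\delta$, $\sigma\le21\delta^2$ and $\epsilon\le3\delta^2$. If $R_{\max}<\infty$ and $\theta=\delta\sqrt{R_{\max}}\le1/8$, then*
$$\big\|\tilde A-|A^0|\big\|_F\le e^{21\theta}\kappa(A^0)(d+13\theta\delta).$$

*Proof.* Since $R_{\max}<\infty$, the vectors $x,y$ have no zero entry, so $f$ is finite. Take $s=\min f$. Lemma A.1 gives $\operatorname{osc}g^{(s)}\le7\theta<1$. Therefore $g^{(s)}=f-s$, and $\omega:=\operatorname{osc}f\le7\theta$.

Let $F=\|f\|_{L_{A^0}}$. Apply (6) to $f-s$, using $u(e^{2u}-1)\ge2e^{-2\omega}u^2$ for $|u|\le\omega$, and $\omega\le\sqrt{R_{\max}}F$. We obtain
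$$2e^{-2\omega}F^2\le2dF+25\delta^2\omega\le(2d+25\theta\delta)F .$$
Thus $F\le e^{2\omega}(d+13\theta\delta)$. Finally, $|e^u-1|\le e^\omega|u|$ gives
$$\big\|\tilde A-|A^0|\big\|_F\le e^\omega\|f\|_{K_{A^0}}\le e^\omega\kappa(A^0)F .\qquad\square$$

**Proof of Theorem 1.** The pair is $(0,\epsilon)$-balanced. Part (b) is Proposition A.1 with $\delta=D$.

For (a), inequality (7) gives $\frac45E_s^2\le2DE_s+D^2$, so $E_s\le3D$. Let $A$ be either $A^0$ or $\tilde A$. Then $g^{(s)}/3$ is feasible in (2) at level $D$, and so $\|g^{(s)}\|_{K_A}\le3\Phi(A,D)$ for every $s$. Taking $s$ to be a $\pi_A$-median, Lemma A.2 yields
$$\sum_{i,j}A_{ij}^2\min\{1,(f_i-f_j)^2\}\le4\|A\|_F^2\,\pi_A\big(\min\{1,(f-s)^2\}\big)\le72\,\Phi(A,D)^2 .$$
Add these inequalities for the two choices of $A$, and use $|\tilde A_{ij}-A^0_{ij}|\le\max(\tilde A_{ij},A^0_{ij})\min\{1,|f_i-f_j|\}$. □

## B Lower Bounds

### B.1 Proof of Theorem 2

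Let $g$ attain the maximum in (2), and put $A'_{ij}=A_{ij}(1+g_i)/(1+g_j)$. Then $A'\in\mathcal N(A)$ and
$$A'_{ij}-A_{ij}=A_{ij}\frac{g_i-g_j}{1+g_j}.$$
It follows that $\|(A'-A)_\Omega\|_F\le\delta$ and $\|A'-A\|_F\ge\Phi(A,\delta)/2$. The data $A_\Omega$ are admissible for both matrices, and the open balls of radius $\Phi(A,\delta)/4$ around them are disjoint. This proves both lower bounds.

For the upper bound, the definition gives $\Phi(A',\delta)\le4\Phi(A,\delta)$ for every $A'\in\mathcal N(A)$. Suppose that two members of $\mathcal N(A)$ are compatible with the same data. Apply the first inequality of Theorem 3(a), whose proof does not use Theorem 2, with $\beta=1/3$. With positive probability the output is within $4C_0\Phi(A,\delta)$ of both. Returning any compatible member therefore has error at most $8C_0\Phi(A,\delta)$. □

### B.2 Proof of Proposition 1

Take $\Omega=\{(1,1),(1,2),(2,2)\}$ and data $(1,t,1)$, with $0<t<1$. These data are an exact sample of a positive rank-one matrix whose $(2,1)$ entry is $1/t$. The assumed bound forces the estimator to return that matrix. The same data also arise from the all-ones matrix with $\|\Delta\|_F<1$. The error is then at least $1/t-1$, which is unbounded as $t\to0$. □

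## C Accuracy proofs for the locally minimax algorithm

Throughout, $\delta=1$, $\pi=\pi_{A^0}$ and $\eta=\Phi(A^0,1)/\|A^0\|_F\in(0,1]$. We must bound the relative error by $C\eta$.

Testing (2) with a multiple of $\mathbf 1_{I_x}$ gives $\eta\ge\min(1,1/\|A^0_\Omega\|_F)$. If pre-processing returns zero, then $\|A^0_\Omega\|_F\le\sqrt{42}+1<8$. In that case $\eta\ge1/8$, and Theorem 3(a) holds. We assume from now on that the algorithm continues. The same lower bound on $\eta$ gives $\eta\ge\tau_0$.

Since $\big\|b-|A^0_\Omega|\big\|_F\le2$,
$$\big|\,\|g\|_{L_b}-\|g\|_{L_{A^0}}\big|\le2\operatorname{osc}g .\tag{8}$$
Shifting and rescaling $g$ in (2) gives $\|g\|_{K_{A^0}}\le\Phi(A^0,1)\max(\operatorname{osc}g,\|g\|_{L_{A^0}})$. With Lemma A.2, we obtain
$$\sqrt{\operatorname{Var}_\pi g}\le\eta\,\big(2\operatorname{osc}g+\|g\|_{L_b}\big)\qquad\text{for all }g\in\mathbb R^V.\tag{9}$$

The proofs allow two numerical errors, which Appendix D shows can be achieved.

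- **(N1)** Step 2 uses, in place of $h^{(T)}$, a vector $\bar h$ with $\|\bar h-h^{(T)}\|_Q\le\tau$ and $\|\bar h-h^{(T)}\|_\infty\le1/4$.
- **(N2)** Each computed candidate in Step 3 lies in $[-1,1]^V$, and its value of $J$ is within $1/20000$ of that of the exact candidate.

### C.1 Bordered scaling

An exact scaling exists by Fact D.1. Indeed, let $a=21/\|b\|_F^2<1$. Place $(1-a)b_{ij}^2$ on $\Omega$, and fill the border with $a$ times the row and column sums of $(b_{ij}^2)$. This matrix has the required support and margins.

The output of Step 1 is $(21,3)$-balanced. To see this, note that the border column is a multiple of $\tilde\mu$. Replacing it by $21\tilde\mu$ changes the row residuals, in total, by the residual of that column. The same holds for the border row. After these replacements the total residual is at most $1$, and replacing $b^2$ by $(A^R)^2$ adds at most $2$.

Lemma A.1 and the inequality $2E-\frac45E^2\le\frac54$ therefore give, for every $s$,
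$$E_s\le7,\qquad\tilde\mu(g^{(s)})-\tilde\nu(g^{(s)})\le\tfrac14 .\tag{10}$$

**Lemma C.1.** $\|\tilde A\|_F\le8\|A^0\|_F$.

*Proof.* By (10), $\tilde\mu(f\ge s+1)\le\tilde\nu(f>s)+\frac14$. Letting $s\to-\infty$ gives $\tilde\nu(f>-\infty)\ge\frac34$, so $f$ has a finite $\tilde\nu$-median $s$. For this $s$, we have $\tilde\mu(f<s+1)\ge\frac14$ and $\tilde\nu(f\ge s)\ge\frac12$.

The rectangle $\{f_i<s+1\}\times\{f_j\ge s\}$ thus carries at least one eighth of $\|\tilde A\|_F^2$. On it, $\tilde A_{ij}\le e|A^0_{ij}|$. Hence $\|\tilde A\|_F^2\le8e^2\|A^0\|_F^2\le64\|A^0\|_F^2$. □

Every possible output satisfies $|\hat A_{ij}|\le\tilde A_{ij}$, so
$$\|\hat A-A^0\|_F\le9\|A^0\|_F .\tag{11}$$
It remains to treat $\eta\le\eta_0$, where $\eta_0\le1/20$ is a sufficiently small universal constant. We assume this in what follows.

Replacing $(x,y)$ by $(e^sx,e^{-s}y)$ subtracts $s$ from $f$. We may therefore assume that $0$ is a $\pi$-median of $f$. Lemma A.2 and (10) give
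$$\pi\big(\min\{1,f^2\}\big)\le98\eta^2 .\tag{12}$$

The next lemma explains why rows are trimmed using the *column* weights $\tilde\nu$. On the set $\{f>0\}$, the rows are overestimated but the columns are underestimated. Thus $\tilde\nu$ cannot be inflated there.

**Lemma C.2.** *The following hold.*

*(i) $\frac14\|x\|\le\|\tilde x\|\le32\|x\|$, and likewise for $\tilde y$.*

*(ii) $\tilde\mu_i\le C\pi_i$ for every row with $f_i<1$.*

*(iii) $\|g^{(0)}\|_{L_b}\le9$ and $\|g^{(0)}\|_{\tilde\nu}\le C\eta$.*

*(iv) $\|g\|_\pi\le C\big(\eta+\eta\|g\|_{L_b}+\|g\|_{\tilde\nu}\big)$ for all $g\in[0,1]^V$.*

*Proof.* Let $U=\{|f|<1\}$. By (12), $\pi(U^c)\le1/4$, so $U\cap I_x$ and $U\cap I_y$ each have $\pi$-mass at least $1/4$. Hence $\|\tilde x\|^2\ge\|x\|^2/(2e^2)\ge\|x\|^2/16$, and likewise for $\tilde y$. Lemma C.1 then gives the upper bounds in (i).

Wherever $f$ is finite, (i) shows that $\tilde\mu_i$ is within a universal factor of $e^{2f_i}\pi_i$, and $\tilde\nu_j$ within a universal factor of $e^{-2f_j}\pi_j$. This proves (ii). It also gives $\tilde\nu_j\le C\pi_j$ on the support of $g^{(0)}$, so (iii) follows from (8), (10) and (12).

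For (iv), let $Y=U\cap I_y$. On $Y$ we have $\pi_j\le C\tilde\nu_j$. Since $\pi(Y)\ge1/4$,
$$\tfrac12|\pi(g)|\le\|g\mathbf 1_Y\|_\pi+\sqrt{\operatorname{Var}_\pi g}\le C\|g\|_{\tilde\nu}+\sqrt{\operatorname{Var}_\pi g}.$$
Combine this with $\|g\|_\pi\le|\pi(g)|+\sqrt{\operatorname{Var}_\pi g}$ and (9). □

### C.2 Trimming

**Lemma C.3.** *For every $\tau,\gamma>0$, the iterates (5) satisfy $0<h^{(t+1)}\le h^{(t)}\le\mathbf 1$ and*
$$\operatorname{diag}\big(\tilde\mu(\mathbf 1-h^{(t)})\big)\preceq\gamma Q .\tag{13}$$

*Proof.* For $h\in[0,1]^V$, let $P(h)=\gamma Q+\operatorname{diag}(\tilde\mu h)$ and $\Psi(h)=P(h)^{-1}(\tilde\mu h)$. The matrix $P(h)$ is positive definite and irreducible, with nonpositive off-diagonal entries. Its inverse is therefore entrywise positive.

Since $P(h)(\mathbf 1-\Psi(h))=\gamma\tilde\nu$, the map $\Psi$ sends $[0,1]^V$ into itself, and it sends positive vectors to positive vectors. The identity
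$$P(h)\big(\Psi(h)-\Psi(h')\big)=\tilde\mu\,(h-h')\,(\mathbf 1-\Psi(h'))\tag{14}$$
shows that $\Psi$ preserves the entrywise order. As $h^{(1)}\le h^{(0)}$, the iterates decrease.

Inequality (13) is trivial for $t=0$. For the later iterates, rewrite (5) as
$$\gamma Qh^{(t+1)}=\tilde\mu\,h^{(t)}(\mathbf 1-h^{(t+1)}).\tag{15}$$
Put $h=h^{(t+1)}$ and $Z=\gamma Q-\operatorname{diag}(\tilde\mu(\mathbf 1-h))$. Since $h^{(t)}\ge h$, equation (15) gives $Zh\ge0$. The off-diagonal entries of $Z$ are nonpositive, so for every $g$,
$$g^TZg=\sum_v\frac{(Zh)_v}{h_v}g_v^2-\sum_{u<v}Z_{uv}h_uh_v\Big(\frac{g_u}{h_u}-\frac{g_v}{h_v}\Big)^2\ge0 .\qquad\square$$

**Proposition C.1.** *For suitable universal constants $\gamma,\Gamma$, both searches in Step 2 accept a value. In each search, the exact iterate $h=h^{(T)}$ at the selected value satisfies $\|h\|_{L_b}\le C$ and $\|h\|_\pi\le C\eta$. Moreover,*
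$$\big\|\hat x-|x|\big\|\le C\eta\|x\|,\qquad\big\|\hat y-|y|\big\|\le C\eta\|y\| .$$

*Proof.* Transposition replaces $f$ by $-f$ and preserves our normalization, so it suffices to treat the rows.

We first show that every grid value $\tau\ge\eta$ is accepted. Put $q_t=\|h^{(t)}\|_Q$, and take the inner product of (15) with $h^{(t+1)}-g^{(0)}$. Rows with $f_i\ge1$ have $g^{(0)}_i=1$, so they contribute nonpositively to the right-hand side. By Lemma C.2(ii), the other rows contribute at most $C\|h^{(t)}\|_\pi\|h^{(t+1)}\|_\pi$.

Parts (iii) and (iv) of that lemma give $\|g^{(0)}\|_Q\le C\tau$ and $\|h^{(t)}\|_\pi\le C(\tau+q_t)$. Hence
$$q_{t+1}^2\le C_1\tau q_{t+1}+\frac{C_1}{\gamma}(\tau+q_t)(\tau+q_{t+1}),$$
where $C_1\ge1$ is universal and does not depend on $\gamma$. Choose $\gamma=4C_1$ and $\Gamma=2C_1+3$. If $q_{t+1}\ge\tau$, division by $q_{t+1}$ gives
$$q_{t+1}\le(C_1+\tfrac12)\tau+\tfrac12q_t ,$$
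and this inequality also holds if $q_{t+1}<\tau$. Since $q_0=1$, we get $q_T\le(2C_1+1)\tau+2^{-T}\le(\Gamma-1)\tau$. By (N1), $\tau$ is accepted.

The grid contains a value in $[\eta,2\eta)$, because $\tau_0\le\eta\le1$. The selected value therefore satisfies $\tau<2\eta$, and its exact iterate satisfies $\|h\|_Q\le(\Gamma+1)\tau$. Thus $\|h\|_{L_b}\le C$ and $\|h\|_{\tilde\nu}\le C\eta$. Lemma C.2(iv) gives $\|h\|_\pi\le C\eta$.

We now split $\big\|\hat x-|x|\big\|^2$ among three sets of rows.

*Deleted rows.* These have $h_i\ge1/4$, so they contribute at most $32\|x\|^2\|h\|_\pi^2\le C\eta^2\|x\|^2$.

*Retained rows with $f_i<1$.* Here $\big|\tilde x_i-|x_i|\big|\le(e-1)|x_i|\min(1,|f_i|)$. By (12), they contribute at most $C\eta^2\|x\|^2$.

*Retained rows with $f_i\ge1$.* These have $h_i\le3/4$ and $g^{(0)}_i=1$. Testing (13) with $g^{(0)}$ bounds their $\tilde\mu$-mass by
$$4\gamma\|g^{(0)}\|_Q^2\le C(\tau^2+\eta^2)\le C\eta^2 .$$
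On these rows $\big|\tilde x_i-|x_i|\big|\le\tilde x_i$. By Lemma C.2(i), they too contribute at most $C\eta^2\|x\|^2$. □

In particular, $\hat x$ and $\hat y$ are nonzero when $\eta_0$ is small.

### C.3 Signs

Let $\zeta=(\operatorname{sgn}x,\operatorname{sgn}y)$. On an edge with $s_{ij}\ne\zeta_i\zeta_j$, we have $|A^R_{ij}|\le|\Delta_{ij}|$. The sum of $b_{ij}^2$ over such edges is therefore at most $2$. On all other edges, $|z_i-s_{ij}z_j|=|\zeta_iz_i-\zeta_jz_j|$. Consequently,
$$\|\zeta\|_H^2\le8,\qquad\|\zeta z\|_{L_b}^2\le\|z\|_H^2+8\quad\text{for }z\in[-1,1]^V.\tag{16}$$

**Lemma C.4.** *With probability at least $1-\beta/2$, the retained candidate satisfies $\|z\|_w^2\ge1/5000$ and $\|z\|_H^2\le22000$.*

*Proof.* Condition on the sets $S_t$ and the numbers $c_t$, which are chosen without using the candidates. Let $Z_t=\operatorname{tr}e^{-M_t}$. Since $\operatorname{tr}X_t=1$, we have $w(S_t)\le1/20$. Evaluating $M_t$ at the unit vector $W^{1/2}\zeta$ and using (16) gives
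$$Z_t\ge e^{-\lambda_{\min}(M_t)}\ge e^{-8p-t/20}.\tag{17}$$

Put $a_t=\sum_{v\in S_t}(X_t)_{vv}$. The Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$, gives
$$Z_{t+1}\le Z_t\big(1-(1-e^{-1})a_t\big).$$
This is at most $e^{-0.3}Z_t$ when $a_t\ge1/2$. Also $Z_0\le N=e^p$. If $a_t\ge1/2$ held in every round, then $Z_k\le e^{p-0.3k}$ for $k=\lfloor36p\rfloor+1$, contradicting (17).

Fix a round $t\le36p$ with $a_t<1/2$. The entropy of the eigenvalues of $X_t$ is at most $p$, so
$$\operatorname{tr}(M_0X_t)\le\operatorname{tr}(M_tX_t)=-\operatorname{tr}(X_t\log X_t)-\log Z_t\le11p .$$
Clipping is odd and 1-Lipschitz, so it does not increase $\|\cdot\|_H$. A candidate from this round thus has $\mathbb E\|z\|_H^2\le22$.

A standard normal variable has absolute value at least $1$ with probability greater than $0.3$. For $v\notin S_t$, it follows that
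$$\mathbb Ez_v^2\ge0.3\min\Big(1,\frac{c_t(X_t)_{vv}}{w_v}\Big)\ge0.003\,\frac{(X_t)_{vv}}{w_v}.$$
Therefore $\mathbb E\|z\|_w^2\ge0.0015$ and $\mathbb EJ(z)\ge1/2000$. Since $J\le1$, each candidate from this round has $J\ge1/4000$ with probability at least $1/4000$. At least one of them does so with probability at least $1-\beta/2$. By (N2), the retained candidate then has $J\ge1/5000$, which implies both claims. □

### C.4 Proof of Theorem 3(a) and (b)

We work on the event of Lemma C.4. Normalizing the vectors in Proposition C.1 gives $\|\sqrt{\hat\pi}-\sqrt\pi\|\le C\eta$. Since $\tau_0\le\eta$, we also have $\|\sqrt w-\sqrt\pi\|\le C\eta$.

Let $g=\zeta z$ and $\alpha=\pi(g)$. By (9) and (16), $\|g-\alpha\|_\pi\le C\eta$. As $|g-\alpha|\le2$,
$$\|g-\alpha\|_w\le\|g-\alpha\|_\pi+2\|\sqrt w-\sqrt\pi\|\le C\eta .$$
But $\|g\|_w\ge1/\sqrt{5000}$, so $|\alpha|\ge1/100$ when $\eta_0$ is small. Replacing $z$ by $-z$ does not change $\hat A$, so we may assume $\alpha>0$.

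Every node with $\operatorname{sgn}z_v\ne\zeta_v$ has $g_v\le0$. By Chebyshev's inequality, these nodes have $\pi$-mass at most $C\eta^2$. With Proposition C.1, this shows that the two signed factors of $\hat A$ are within $C\eta\|x\|$ of $x$ and $C\eta\|y\|$ of $y$. Hence
$$\|\hat A-A^0\|_F\le C\eta\|A^0\|_F=C\,\Phi(A^0,1).$$
Together with (11) for $\eta>\eta_0$, this proves the first inequality in (a). The second follows from (3) and the lower bound in Theorem 2.

For (b), every $g$ feasible in (2) has $\operatorname{osc}g\le\theta$, so $\eta\le\theta$. Take $\theta_0\le\eta_0$. Applying the resistance inequality to $\mathbf 1_{I_x}$ gives $\|A^0_\Omega\|_F\ge1/\theta\ge20$, so pre-processing does not return zero.

By (8), every $g\in[-1,1]^V$ satisfies $\operatorname{osc}g\le\theta(\|g\|_{L_b}+4)$. Each trimming vector therefore has
$$\max h\le\|h\|_\pi+\operatorname{osc}h\le C\theta .$$
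Similarly, $\zeta z$ has oscillation at most $C\theta$, and it has an entry of magnitude at least $1/\sqrt{5000}$. For small $\theta_0$, nothing is deleted and $\zeta z$ has constant sign. Thus $\|\hat A-A^0\|_F=\big\|\tilde A-|A^0|\big\|_F$, and Proposition A.1 gives (b). □

### C.5 Proof of Corollary 1

Let $\hat A_k$ be the output for $\delta_k=2^k\delta_0$, $k\ge0$. It is zero once $\delta_k\ge\|A^R\|_F$, so only logarithmically many runs are needed. Divide the failure probability among them.

Call $k$ *valid* if $\delta_k\ge\|\Delta\|_F$. Testing the definition of $\kappa$ with $\mathbf 1_{I_x}$ gives, for valid $k$,
$$\|A^0\|_F\le\bar\kappa\|A^0_\Omega\|_F\le\bar\kappa(\|A^R\|_F+\delta_k).$$
Theorem 3(c) thus provides a computable time limit for valid runs. Stop any run that exceeds its limit, and let it return zero.

With probability at least $1-\beta$, every valid $k$ has $\|\hat A_k-A^0\|_F\le C_0\bar\kappa\delta_k$. Select the least $\ell$ such that
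$$\|\hat A_\ell-\hat A_k\|_F\le2C_0\bar\kappa\delta_k\quad\text{for all }k>\ell .$$
Only indices up to the first $k$ with $\delta_k\ge\|A^R\|_F$ need to be checked, and each distance costs $O(N)$ operations in factored form.

The least valid index $k^*$ passes this test, so $\ell\le k^*$. Therefore
$$\|\hat A_\ell-A^0\|_F\le3C_0\bar\kappa\delta_{k^*}\le6C_0\bar\kappa\max(\|\Delta\|_F,\delta_0).$$

The last claim follows as in [1, Proposition A.3]. For $g\perp\mathbf 1$, we have $\|g\|_{K_{A^0}}^2\le\bar\alpha^2N\|g\|^2$ and $\|g\|_{L_{A^0}}^2\ge\underline\alpha^2\lambda_2(L)\|g\|^2$. □

## D Technical Lemmas and Running Time

We use four known results. Here $k$ is the number of nonzero entries plus the dimension, and SDD means symmetric diagonally dominant with nonnegative diagonal. Randomized routines are repeated to make their failure probabilities sufficiently small.

**Fact D.1** ([19]). *A nonnegative matrix has a positive diagonal scaling with given positive margins if some nonnegative matrix with the same support has those margins.*

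**Fact D.2** ([20, Theorem 4.5]). *Suppose that a nonnegative matrix with entry sum $s$ has an exact scaling to margins at most $1$, with ratios of factors at most $\chi\ge2$. A positive scaling whose margins have squared Euclidean error at most $\varepsilon$ can be computed in time $\tilde O(k\log\chi\log^2(s/\varepsilon))$, without knowing $\chi$.* Rectangular matrices and larger margins reduce to this case [20, Section 4.1].

**Fact D.3** ([21]). *An SDD system can be solved to relative error $\varepsilon$ in its energy norm in expected time $k\log^{O(1)}k\,\log(1/\varepsilon)$.*

**Fact D.4** ([15, Theorem 3.2]). *Let $M=DBD$, with $B$ SDD and $D$ positive diagonal. Then $e^{-M}v$ can be approximated within $\varepsilon\|v\|$ in time $k\log(2+\|M\|)\log^{O(1)}(k/\varepsilon)$.* The statement in [15] includes a projection of corank one. To obtain this form, append a zero row and column and let the projection remove them.

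**Proof of Theorem 3(c), (N1) and (N2).** We keep $\delta=1$. Note that $1/\tau_0=O(\Lambda)$.

*Step 1.* Lemma C.1 applies to an exact scaling. Its row equations give
$$\frac1{|\Omega|}\le\tilde\mu_i\big(\|\tilde A\|_F^2+21\big),\qquad\|\tilde A\|_F^2\ge\|b\|_F^2-21\ge21,$$
and the columns satisfy the analogous bound. Normalize so that $\|\tilde x\|=\|\tilde y\|$. The scaling factors are then $\tilde\mu_i\|\tilde A\|_F$, $\tilde\nu_j\|\tilde A\|_F$ and $21/\|\tilde A\|_F$. All lie between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. Fact D.2 with $\varepsilon=\Lambda^{-O(1)}$ gives the claimed time.

*Step 2.* There are $O(\log^2\Lambda)$ systems, each SDD with $O(|\Omega|)$ nonzero entries. Since $G$ is connected and $b_{ij}^2\ge1/|\Omega|$,
$$\|g\|_\infty\le\|g\|_{\tilde\nu}+\operatorname{osc}g\le\|g\|_{\tilde\nu}+\sqrt{N|\Omega|}\,\|g\|_{L_b}.$$
The eigenvalues of $Q$ and of $P(h)$ therefore lie between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. By (14), $\Psi$ is $\Lambda^{O(1)}$-Lipschitz on $[0,1]^V$.

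Clip each computed iterate to $[0,1]^V$. Over $T=O(\log\Lambda)$ steps, the errors are amplified by at most $\Lambda^{O(T)}$. Solving each system to accuracy $\Lambda^{-CT}$ thus ensures (N1), at polylogarithmic overhead by Fact D.3.

*Step 3.* Each $M_t/2$ has the form required in Fact D.4, with $D=W^{-1/2}$, and has norm $\Lambda^{O(1)}$. Moreover $w_v\ge\Lambda^{-O(1)}$, and $Z_t\ge N^{-10}$ by (17), provided that the earlier sets were chosen correctly.

Apply $e^{-M_t/2}$ to $O(\log(N/\beta))$ independent standard Gaussian vectors, and let $d_v$ be the average of the squared $v$-th coordinates. With exact products, $d_v/(e^{-M_t})_{vv}$ is a normalized chi-squared variable. Standard concentration makes all these ratios lie in $[0.99,1.01]$, in all rounds, with probability at least $1-\beta/4$.

Compute the products to absolute accuracy $\Lambda^{-C}$. The lower bounds on $w_v$ and $Z_t$ then give
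$$\big|d_v-(e^{-M_t})_{vv}\big|\le\tfrac1{10}\big((e^{-M_t})_{vv}+w_vZ_t\big).$$
Hence $\bar Z=\sum_vd_v$ lies in $[\frac45Z_t,\frac65Z_t]$, and $S_t=\{v:d_v\ge50w_v\bar Z\}$ meets the specification of Step 3.

Multiplying fresh standard Gaussian vectors by $e^{-M_t/2}/\sqrt{\bar Z}$ produces the candidates, with $c_t=Z_t/\bar Z\in[\frac12,2]$. The map from $\xi$ to $J(z)$ is $\Lambda^{O(1)}$-Lipschitz, so accuracy $\Lambda^{-C}$ also ensures (N2). In total, $O(\log^2(N/\beta))$ products are computed.

Allotting the remaining failure probability $\beta/4$ to the numerical routines completes the proof. □
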